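\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\inter}{int}

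\title{How Far Must Stable Models Move?\\ Partially Performative Prediction Beyond the Contraction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partially performative prediction, data respond to the deployed model and also drift for outside reasons. Guarantees for retraining are expressed through the path length of the performatively stable models. The available bound on this length diverges as the contraction factor $\gamma$ of retraining approaches one. We ask how far the stable models must move when $\gamma\ge1$.

In the worst case, an arbitrarily small drift forces an infinite path. We show that a single Gaussian perturbation of scale $\sigma$, drawn once and never changed, removes this pathology for every $\gamma$. There is then a sequence of exactly stable models whose expected length is at most a constant times the total drift, whatever the horizon. On the unit ball of $\R^d$, the best such constant is
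\[
\frac1\sigma\Bigl(1+c\,\frac{\gamma-1}{\sigma\sqrt d}\Bigr)^{d-1},
\]
up to the numerical value of $c$ and a factor $O(\sqrt d)$. The lower bound holds with the squared loss, a unique stable model, and an exogenous mean that moves along a straight line. Under the same perturbation, performatively optimal models move by at most $\sqrt d/\sigma$ per unit of drift. Stable models can therefore be exponentially more sensitive to drift than optimal ones.
\end{abstract}

\section{Introduction}

A deployed model can change the data it is meant to describe. Loan applicants adjust to a scoring rule, and drivers react to a traffic forecast. Performative prediction \cite{perdomo} represents this by a map $\gD(\theta)$ from models to data distributions. A model is \emph{performatively stable} if it minimizes the expected loss on the distribution that it induces.

Populations also change for reasons unrelated to the model. Lee and Zrnic \cite{lz} combine the two effects by letting the data in round $t$ come from
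\begin{equation}\label{eq:model}
\gD_t(\theta)=(1-\alpha_t)\gD(\theta)+\alpha_tP_t,
\end{equation}
where $P_t$ is an exogenous distribution with weight $\alpha_t\in[0,1]$. The stable model $\theta_t^\PS$ and the optimal model $\theta_t^\PO$ now move. Their regret bounds are stated in terms of the steps
\[
\Delta_t^\PS=\norm{\theta_{t+1}^\PS-\theta_t^\PS},\qquad \Delta_t^\PO=\norm{\theta_{t+1}^\PO-\theta_t^\PO}.
\]

Such bounds are informative when a slowly changing world has slowly changing stable models. Proposition~3.4 of \cite{lz} shows that this is so under weak performativity. If retraining contracts by a factor $\gamma<1$, then $\Delta_t^\PS$ is of order at most $1/(1-\gamma)$ times the exogenous drift. For $\gamma\ge1$, stable models still exist by Brouwer's theorem. But there can be many of them, and as $P_t$ drifts they can appear, collide and vanish.

This raises a question that comes before the choice of a learning algorithm: \emph{beyond the contraction threshold, is there a short path of stable models to follow?} If there is, how does its length depend on $\gamma$? Can it be chosen without knowing the future?

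\subsection{Our contributions}

Let $\gL_T$ be the length of the shortest sequence of exactly stable models over $T$ rounds, and let $V_T$ be the total exogenous drift. Degenerate problems can have $\gL_T$ linear in $T$ while $V_T$ is arbitrarily small (Remark~\ref{rem:degenerate}). We therefore perturb the loss by one linear term $-\ip\xi\theta$, with $\xi\sim\gN(0,\sigma^2I)$ held fixed over all rounds. For the squared loss and constant $\alpha_t$, this just gives the exogenous mean a random offset.

In the informal statements below, the parameter set is the unit ball, the strong convexity parameter is one, and $\sigma\le1/(8\sqrt d)$. Our first result is that short paths exist at every sensitivity.

\begin{theorem}[Informal]\label{thm:inf1}
For every $\gamma$ and every horizon $T$,
\[
\E[\gL_T]\le e^2\,\frac{\sqrt d}{\sigma}\Bigl(1+2e\,\frac{(\gamma-1)_+}{\sigma\sqrt d}\Bigr)^{d-1}V_T .
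\]
The stable models can be selected online at an additive cost that does not depend on $T$.
\end{theorem}

We also give a rule that ignores the past and bounds each $\E[\Delta_t^\PS]$ separately, at the cost of a factor $d$ and a logarithm. Our second result is that the exponential growth is unavoidable.

\begin{theorem}[Informal]\label{thm:inf2}
For every $\gamma\ge1$, there is a problem with squared loss and straight-line drift such that, for all large $T$,
\[
\E[\gL_T]\ge\frac1{16\sigma}\Bigl(1+\frac1{240}\cdot\frac{\gamma-1}{\sigma\sqrt d}\Bigr)^{d-1}V_T,
\qquad\text{whereas}\qquad
\E\sum_{t<T}\Delta_t^\PO\le\frac{\sqrt d}\sigma V_T .
\]
\end{theorem}

In fixed dimension, our bounds and that of \cite{lz} together determine the worst-case ratio up to constants:
\begin{equation}\label{eq:phases}
\sup\frac{\E[\gL_T]}{V_T}\asymp
\begin{cases}
1/(1-\gamma), & \gamma\le1-\sigma,\\
1/\sigma, & |\gamma-1|\le\sigma,\\
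(\gamma-1)^{d-1}/\sigma^d, & \gamma\ge1+\sigma .
\end{cases}
\end{equation}
The supremum is over problems and horizons. In high dimension, the ratio is at most $\mathrm{poly}(d)/\sigma$ if and only if $(\gamma-1)_+=O(\sigma\log d/\sqrt d)$. This window is narrower, by a factor of nearly $d$, than the size $\norm\xi\approx\sigma\sqrt d$ of the perturbation.

\subsection{Related work}

The threshold $\gamma<1$ is due to Perdomo et al.\ \cite{perdomo}. The model \eqref{eq:model} and its path lengths are from Lee and Zrnic \cite{lz}, which is the closest work to ours. Cutler et al.\ \cite{cutler} also track drifting stable points in the contractive regime. Beyond the threshold, Anagnostides et al.\ \cite{anagnostides} show that finding a $\delta$-stable point is PPAD-hard already for $\gamma=1+O(\delta)$. Farina and Perdomo \cite{farina} obtain stable \emph{mixtures} of models for arbitrary distribution maps. These results concern finding an equilibrium, while ours concern its movement. The hard instances that we construct can be solved by forward substitution. We know of no earlier bound on the path length of exactly stable models for $\gamma>1$.

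The qualitative picture is classical. Fixed points persist along connected sets under a deformation \cite{browder}. For generic parameters these sets are curves that can be followed \cite{cmy}. Mathematical economists have used related facts to study continuous random selections of equilibria \cite{allen,mn}. Our contribution is a quantitative bound, with a matching lower bound, that requires no control of second derivatives.

We borrow several techniques. The perturbation model is that of smoothed analysis \cite{st}, which has been applied to the Lasso path in \cite{ls}. Averaging over solution curves with the coarea formula is standard in the analysis of homotopy methods \cite{ss,bc}. Our change of variables is Minty's \cite{minty}. Alberti and Ambrosio \cite{aa} use it to study the variation of monotone maps, which corresponds to $\gamma\le1$. Our memoryless rule combines bisection by topological degree \cite{kearfott} with a randomly shifted grid \cite{arora}. The lower bound folds one coordinate into the next, in the spirit of Klee and Minty \cite{km}. Its new feature is a gate that routes the signal through the coordinates in which the perturbation happens to be small. Finally, the bound for optimal models is a version of the stability of follow-the-perturbed-leader \cite{kv,alst,sn}, and we include it for comparison.

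\section{Preliminaries}\label{sec:prelim}

The set $\Theta\subset\R^d$ is compact and convex, with nonempty interior. Its diameter is $D$, and its Gaussian width is $w=\E\max_{\theta\in\Theta}\ip g\theta$, where $g\sim\gN(0,I)$. For the unit ball, $w\le\sqrt d$.

We make the following assumptions throughout. The loss $\ell(z,\theta)$ is continuously differentiable and $\mu$-strongly convex in $\theta$, where $\mu=0$ is allowed. It is $\beta_z$-smooth in $z$, and $\gD$ is $\epsilon$-sensitive:
\[
\norm{\nabla_\theta\ell(z,\theta)-\nabla_\theta\ell(z',\theta)}\le\beta_z\norm{z-z'},\qquad
\gW_1(\gD(\theta),\gD(\theta'))\le\epsilon\norm{\theta-\theta'}.
\]
All distributions have finite first moments and finite expected losses. We do not restrict $\epsilon$. With $\alpha_{\min}=\inf_t\alpha_t$, the \emph{excess sensitivity} is
\[
\kappa=\bigl((1-\alpha_{\min})\epsilon\beta_z-\mu\bigr)_+ .
\]
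For $\mu>0$, the contraction factor of \cite{lz} is $\gamma=(1-\alpha_{\min})\epsilon\beta_z/\mu$, so that $\kappa=\mu(\gamma-1)_+$.

We measure drift by
\[
v_t=\beta_z\sup_{\theta\in\Theta}\gW_1(\gD_t(\theta),\gD_{t+1}(\theta)),\qquad V_T=\sum_{t<T}v_t .
\]
By Lemma~A.4 of \cite{lz}, $v_t\le\beta_z(\alpha_t\gW_1(P_t,P_{t+1})+C|\alpha_t-\alpha_{t+1}|)$, where $C=\sup_\theta\gW_1(\gD(\theta),P_{t+1})$.

The \emph{gradient field} of round $t$ is the continuous map $F_t(\theta)=\E_{Z\sim\gD_t(\theta)}\nabla_\theta\ell(Z,\theta)$. It need not be the gradient of any function. Kantorovich--Rubinstein duality gives $\norm{F_{t+1}-F_t}_\infty\le v_t$, where $\norm F_\infty=\max_\Theta\norm{F(\theta)}$. Changing first the model and then the distribution gives
\begin{equation}\label{eq:hypo}
\ip{F_t(\theta)-F_t(\theta')}{\theta-\theta'}\ge\bigl(\mu-(1-\alpha_t)\epsilon\beta_z\bigr)\norm{\theta-\theta'}^2\ge-\kappa\norm{\theta-\theta'}^2 .
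\end{equation}
We call a field \emph{$\kappa$-hypomonotone} if it satisfies the outer inequality.

For a \emph{tilt} $\xi\in\R^d$, consider the loss $\ell(z,\theta)-\ip\xi\theta$. By convexity, its stable models in round $t$ form the set $S(F_t,\xi)$, where
\[
S(F,\xi)=\{\theta\in\Theta:\ \ip{F(\theta)-\xi}{\theta'-\theta}\ge0\ \text{ for all }\theta'\in\Theta\}.
\]
This set is compact, and it is nonempty by Brouwer's theorem. The \emph{shortest stable path length} is
\[
\gL_T=\min\Bigl\{\sum_{t<T}\norm{\theta_{t+1}-\theta_t}:\ \theta_t\in S(F_t,\xi)\text{ for all }t\le T\Bigr\}.
\]
It is lower semicontinuous in $\xi$. If $\gamma<1$, the stable models are unique, and adding two consecutive optimality conditions as in \cite{lz} gives
\begin{equation}\label{eq:old}
\gL_T\le\frac{V_T}{\mu(1-\gamma)}\qquad\text{for every }\xi .
\end{equation}

From now on $\xi\sim\gN(0,\sigma^2I)$, with density $\varphi$. The sequence $(\alpha_t,P_t)$ is arbitrary but does not depend on $\xi$. For $\ell(z,\theta)=\frac12\norm{z-\theta}^2$ and $\alpha_t\equiv\alpha>0$, tilting has the same effect on stable and optimal models as translating every $P_t$ by $\xi/\alpha$.

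\begin{remark}\label{rem:degenerate}
Some perturbation is needed. Take $\Theta=[-1,1]$, the squared loss, $\alpha_t\equiv\frac12$ and $\xi=0$. Let $\gD(\theta)$ and $P_t$ be point masses at $2\theta$ and $2m_t$, where $m_t=\delta(-2)^{-t}$. Then $\gamma=1$, and the unique stable model is $\operatorname{sign}(m_t)$. Thus $\gL_T=2(T-1)$, although $V_T\le2\delta$.
\end{remark}

\section{Stable paths under strong performativity}\label{sec:upper}

Our upper bounds use the two quantities
\begin{equation}\label{eq:psi}
B=1+\frac{2e\kappa w}{\sigma d},\qquad\Psi=\frac{e^2w}{\sigma}\,B^{d-1}.
\end{equation}
In particular $\Psi\le e^2(w/\sigma)\exp(2e\kappa w/\sigma)$, which depends on $\Theta$ only through its width.

If a field $f$ changes at rate $\dot f$, a solution of $f(\theta)=\xi$ moves with velocity $-(\nabla f)^{-1}\dot f$, where $\nabla f$ is the Jacobian. This velocity is unbounded near a collision of two solutions. Averaging over $\xi$ replaces the inverse by the adjugate matrix, which the following lemma controls. Matrix norms are operator norms.

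\begin{lemma}\label{lem:key}
Let $f:\inter\Theta\to\R^d$ be continuously differentiable and $\kappa$-hypomonotone. Then
\[
\int\varphi(f(\theta))\,\norm{\adj\nabla f(\theta)}\,d\theta\le\Psi
\qquad\text{and}\qquad
\int\varphi(f(\theta))\,|\det\nabla f(\theta)|\,d\theta\le B^d .
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. The lemma assumes no upper bound on $\nabla f$. This lets us handle constraints and nonsmooth distribution maps by approximation.

\subsection{Selection by retracing}

An \emph{online rule} chooses $\theta_t^\PS\in S(F_t,\xi)$, possibly at random, using only $\xi$, the fields $F_1,\dots,F_t$ and its own earlier choices.

\begin{theorem}\label{thm:upper}
For every $T$, we have $\E[\gL_T]\le\Psi V_T$. Moreover, there is an online rule such that, for every $T$,
\[
\E\sum_{t<T}\Delta_t^\PS\le\Psi V_T+Dd\log B .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For smooth fields, we interpolate between rounds, so that the stable models form curves in space-time. The rule follows one such curve. When its model collides with another and vanishes, the curve turns backward in time. The rule retraces it through past environments until it returns to the present, and jumps to the point of return. The jump is no longer than the piece of curve that was skipped. The additive term pays for curves that never return.

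\begin{corollary}\label{cor:ae}
Suppose that $\sum_{t=1}^\infty v_t<\infty$. Then for Lebesgue-almost every tilt, there is an infinite sequence of stable models with finite total length.
\end{corollary}

\subsection{Selection without memory}

Retracing uses the history, and it bounds only the sum of the steps. We can also assign a stable model to every environment in advance. A \emph{memoryless rule} is a random function $\vartheta$ from continuous fields to $\Theta$, drawn together with $\xi$, such that for each $F$ we have $\vartheta(F)\in S(F,\xi)$ almost surely.

\begin{theorem}\label{thm:memoryless}
There is a memoryless rule such that $\theta_t^\PS=\vartheta(F_t)$ satisfies, whenever $v_t>0$,
\[
\E[\Delta_t^\PS]\le7d\,\Psi v_t\,\log_2\Bigl(2+\frac D{\Psi v_t}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:memoryless}. This is a counterpart of the one-step bound of \cite[Proposition~3.4]{lz} that holds at every sensitivity. Since stable models can vanish, a selection cannot in general be continuous. The theorem shows that it can still be Lipschitz in expectation, up to a logarithm.

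\section{Lower bounds under strong performativity}\label{sec:lower}

The upper bound counts the movement of all stable models at once, so one might expect a careful selection to do much better. We show that it cannot, by constructing problems in which there is only one stable model to select.

In this section $\Theta$ is the unit ball, $\ell(z,\theta)=\frac12\norm{z-\theta}^2$, and $\alpha_t\equiv\alpha\in(0,1)$. Thus $\mu=\beta_z=1$. Given $\gamma\ge0$ and $0<\sigma\le1/(8\sqrt d)$, let
\begin{equation}\label{eq:lowerparams}
a_0=\max\{8\sigma,\,1-\gamma\},\qquad
\lambda=\frac{(\gamma-1)_+}{4\sigma\sqrt d},\qquad
\underline\Psi=\frac1{2a_0}\Bigl(1+\frac\lambda{60}\Bigr)^{d-1}.
\end{equation}

\begin{theorem}\label{thm:lower}
There are a $\gamma/(1-\alpha)$-sensitive map $\gD$, a unit vector $e_0$, and a set $E$ of tilts with probability greater than $\frac12$ for which the following holds. Let $0<V\le\sigma$, and let $P_t=\gN(m_te_0/\alpha,I)$ with $m_t=V(t-1)/(T-1)$, so that $V_T=V$. For $\xi\in E$, the stable model is unique in every round. For all sufficiently large $T$:
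\begin{enumerate}
\item[(i)] $\E[\gL_T\mathbf 1_E]\ge\underline\Psi V$;
\item[(ii)] with probability at least $\frac14$, $\ \gL_T\ge\dfrac V{4a_0}\,2^{(d-1)\min\{\lambda,1\}/120}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (i), Theorem~\ref{thm:upper} and \eqref{eq:old} give \eqref{eq:phases}. Part (ii) shows that the exponential growth does not come only from rare tilts. The horizon has to be large because $\gL_T\le2T$.

These bounds also determine how well stable models can be tracked. Consider a learner who knows $\gD$ and $\xi$, and who sees $(\alpha_t,P_t)$ after deploying $\theta_t$. Its \emph{tracking error} is $\E\sum_{t\le T}\dist(\theta_t,S(F_t,\xi))$. We use this in place of the signed stability regret of \cite{lz}, which can be negative for models that are far from stable.

\begin{corollary}\label{cor:track}
Under the assumptions of Section~\ref{sec:prelim}, some learner has tracking error at most $\Psi V_T+D(1+d\log B)$. Conversely, for the map $\gD$ of Theorem~\ref{thm:lower} there is a $\delta>0$ with the following property. For every learner and every $T$, some exogenous sequence with all $v_t\le\delta$ forces tracking error at least $\frac12\underline\Psi\,\delta T$.
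\end{corollary}

The proof is in Appendix~\ref{app:track}.

\section{Optimal paths under strong performativity}\label{sec:optimal}

We turn to the other path length of \cite{lz}. Let $\PR_t(\theta)=\E_{Z\sim\gD_t(\theta)}\ell(Z,\theta)$, and let $\theta_t^\PO$ minimize $\PR_t(\theta)-\ip\xi\theta$ over $\Theta$. We do not assume that $\PR_t$ is convex.

\begin{proposition}\label{prop:optimal}
Suppose that $\alpha_t$ is constant and each $\PR_t$ is continuous. Then $\theta_t^\PO$ is almost surely unique, and $\E[\Delta_t^\PO]\le wv_t/\sigma$ for every $t$.
\end{proposition}

The proof is in Appendix~\ref{app:optimal}. The sensitivity $\epsilon$ does not appear in this bound. The reason is that a global minimizer is a monotone function of the tilt, however irregular the objective is. Stable models have this property for $\gamma\le1$, and there the two upper bounds agree up to a constant. For $\gamma>1$ they can lose it. With $\gamma>1$ fixed and $\sigma=1/(8\sqrt d)$, the problem in Theorem~\ref{thm:lower} has expected optimal path length $O(dV)$ and expected stable path length $2^{\Omega(d)}V$.

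\section{Conclusion}

A slowly changing environment generically admits slowly changing stable models, at every level of performativity. The cost of exceeding the contraction threshold is a constant that grows like the $(d-1)$-st power of the excess, measured against the perturbation. Optimal models do not pay this cost.

Several gaps remain. Our bounds differ by a factor $O(\sqrt d)$ and by the numerical constant in the base. We do not know whether memoryless rules need the logarithm in Theorem~\ref{thm:memoryless}. The selection rules use the whole field $F_t$, and we make no claim that they are efficient. Tracking when $\gD$ must be learned from deployments is a separate problem, as is drift that adapts to the tilt.

{\small
\begin{thebibliography}{99}
\bibitem{alst} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem{aa} G.~Alberti and L.~Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math.\ Z.}, 230, 1999.
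\bibitem{allen} B.~Allen. Continuous random selections from the equilibrium correspondence. CORE discussion paper, 1985.
\bibitem{anagnostides} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
\bibitem{arora} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J.~ACM}, 45, 1998.
\bibitem{browder} F.~E. Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasil.\ Math.}, 4, 1960.
\bibitem{brown} L.~D. Brown. \emph{Fundamentals of Statistical Exponential Families}. IMS, 1986.
\bibitem{bc} P.~B\"urgisser and F.~Cucker. On a problem posed by Steve Smale. \emph{Ann.\ of Math.}, 174, 2011.
\bibitem{cmy} S.-N. Chow, J.~Mallet-Paret, and J.~A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Math.\ Comp.}, 32, 1978.
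\bibitem{cutler} J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.
\bibitem{farina} G.~Farina and J.~C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
\bibitem{hadwiger} H.~Hadwiger. Das Wills'sche Funktional. \emph{Monatsh.\ Math.}, 79, 1975.
\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J.~Comput.\ System Sci.}, 71, 2005.
\bibitem{kearfott} B.~Kearfott. An efficient degree-computation method for a generalized method of bisection. \emph{Numer.\ Math.}, 32, 1979.
\bibitem{km} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, 1972.
\bibitem{lz} J.~Lee and T.~Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.
\bibitem{ls} Y.~Li and Y.~Singer. The well-tempered Lasso. \emph{ICML}, 2018.
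\bibitem{mn} A.~Mas-Colell and J.~H. Nachbar. On the finiteness of the number of critical equilibria, with an application to random selections. \emph{J.~Math.\ Econom.}, 20, 1991.
\bibitem{mcmullen} P.~McMullen. Inequalities between intrinsic volumes. \emph{Monatsh.\ Math.}, 111, 1991.
\bibitem{milnor} J.~Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.
\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math.~J.}, 29, 1962.
\bibitem{perdomo} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem{ss} M.~Shub and S.~Smale. Complexity of Bezout's theorem V: polynomial time. \emph{Theoret.\ Comput.\ Sci.}, 133, 1994.
\bibitem{st} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J.~ACM}, 51, 2004.
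\bibitem{sn} A.~S. Suggala and P.~Netrapalli. Online non-convex learning: following the perturbed leader is optimal. \emph{ALT}, 2020.
\bibitem{vitale} R.~A. Vitale. The Wills functional and Gaussian processes. \emph{Ann.\ Probab.}, 24, 1996.
\end{thebibliography}}

\appendix

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:matrix}
Let $J\in\R^{d\times d}$ satisfy $\ip{Ju}u\ge-\kappa\norm u^2$ for all $u$. For $\tau>0$ and $c=2\kappa+\tau$,
\[
|\det(J+cI)|\ge\max\{|\det J|,\ \tau\norm{\adj J}\}.
\]
\end{lemma}

\begin{proof}
For every $u$,
\[
\norm{(J+cI)u}^2\ge\norm{Ju}^2+c(c-2\kappa)\norm u^2\ge\norm{Ju}^2+\tau^2\norm u^2 .
\]
Let $s_1\ge\dots\ge s_d$ be the singular values of $J$. By the min-max principle, the $i$-th singular value of $J+cI$ is at least $\max\{s_i,\tau\}$. The claim follows because $|\det J|=s_1\cdots s_d$ and $\norm{\adj J}=s_1\cdots s_{d-1}$.
\end{proof}

\begin{lemma}\label{lem:wills}
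For every $c>0$,
\[
\int_{\R^d}\max_{\theta\in\Theta}\varphi(y-c\theta)\,dy\le\Bigl(1+\frac{ecw}{\sigma d}\Bigr)^d .
\]
\end{lemma}

\begin{proof}
Let $\mathsf V_0,\dots,\mathsf V_d$ denote the intrinsic volumes. For a compact convex set $K$, we use three classical facts \cite{hadwiger,mcmullen,vitale}:
\[
\int_{\R^d}e^{-\pi\dist(x,K)^2}dx=\sum_{j=0}^d\mathsf V_j(K),\qquad
\mathsf V_j(K)\le\frac{\mathsf V_1(K)^j}{j!},\qquad
\mathsf V_1(K)=\sqrt{2\pi}\;\E\max_{x\in K}\ip gx .
\]
Substitute $y=\sqrt{2\pi}\sigma x$ and take $K=c\Theta/(\sqrt{2\pi}\sigma)$, so that $\mathsf V_1(K)=cw/\sigma$. The integral in the lemma is then at most $\sum_{j\le d}(cw/\sigma)^j/j!$. For $1\le j\le d$ we have $1/j!\le(e/j)^j\le\binom dj(e/d)^j$. The binomial theorem finishes the proof.
\end{proof}

We next approximate the constrained problem by a smooth equation. The map
\[
y\mapsto\nabla_y\log\int_\Theta e^{\ip y\theta}d\theta
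\]
is the mean map of a regular minimal exponential family. It is therefore a smooth diffeomorphism from $\R^d$ onto $\inter\Theta$ \cite[Theorem~3.6]{brown}. It is monotone, and so is its inverse, which we call $b$. Let $U$ be a random vector with a smooth density that is compactly supported in $\inter\Theta$. For a continuous field $F$ on $\Theta$ and $n\ge2$, define
\[
\bar F^n(\theta)=\E\,F\bigl((1-\tfrac1n)\theta+\tfrac1nU\bigr),\qquad
F^n(\theta)=\bar F^n(\theta)+\tfrac1nb(\theta),\qquad\theta\in\inter\Theta .
\]
The field $F^n$ is smooth, and it is $\kappa$-hypomonotone whenever $F$ is. We have $\norm{\bar F^n(\theta)}\le\norm F_\infty$, and $\bar F^n\to F$ uniformly. For two fields, $\norm{F_1^n(\theta)-F_2^n(\theta)}\le\norm{F_1-F_2}_\infty$.

To take limits consistently across all sequences of fields, we fix a free ultrafilter $\mathcal U$ on the positive integers.

\begin{lemma}\label{lem:limit}
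Let $F_1,\dots,F_T$ be continuous fields. For each $n$, let $\pi_n$ be a law of $(\xi,\theta_1,\dots,\theta_T)$ under which $\xi\sim\gN(0,\sigma^2I)$ and $F_t^n(\theta_t)=\xi$ for all $t$. Then the weak limit $\pi=\lim_{\mathcal U}\pi_n$ exists, and $\theta_t\in S(F_t,\xi)$ holds $\pi$-almost surely for every $t$. The limit commutes with taking marginals and with expectations of continuous functions of $(\theta_1,\dots,\theta_T)$.
\end{lemma}

\begin{proof}
The laws on $\R^d\times\Theta^T$ with a given first marginal form a weakly compact set. This gives the existence of $\pi$, and the last claim follows from weak convergence.

Fix $\theta'\in\inter\Theta$. If $F_t^n(\theta_t)=\xi$, then monotonicity of $b$ gives
\[
\ip{\bar F_t^n(\theta_t)-\xi}{\theta'-\theta_t}=-\tfrac1n\ip{b(\theta_t)}{\theta'-\theta_t}\ge-\tfrac1n\ip{b(\theta')}{\theta'-\theta_t}\ge-\tfrac Dn\norm{b(\theta')}.
\]
So for each $\delta>0$, the closed event $\{\ip{F_t(\theta_t)-\xi}{\theta'-\theta_t}\ge-\delta\}$ has $\pi_n$-probability one for all large $n$. It therefore has $\pi$-probability one. Let $\delta\downarrow0$, and let $\theta'$ range over a countable dense subset of $\inter\Theta$.
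\end{proof}

\section{Proofs for stable paths}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $\tau>0$ and $c=2\kappa+\tau$. The map $\theta\mapsto y=f(\theta)+c\theta$ is strongly monotone, and hence injective. By a change of variables and Lemma~\ref{lem:wills},
\[
\int\varphi(f(\theta))\,|\det(\nabla f(\theta)+cI)|\,d\theta
\le\int_{\R^d}\max_{\theta\in\Theta}\varphi(y-c\theta)\,dy
\le\Bigl(B+\frac{e\tau w}{\sigma d}\Bigr)^d .
\]
Hypomonotonicity lets us apply Lemma~\ref{lem:matrix} to $J=\nabla f(\theta)$. Letting $\tau\downarrow0$ gives the bound for the determinant. Taking $\tau=\sigma B/(ew)$ gives
\[
\int\varphi(f)\,\norm{\adj\nabla f}\,d\theta\le\frac{B^d}\tau\Bigl(1+\frac1d\Bigr)^d\le\frac{e^2w}\sigma B^{d-1}=\Psi .\tag*{$\square$}
\]

\subsection{The curves of stable models}

Fix $n\ge2$, $T\ge2$ and continuous fields $F_1,\dots,F_T$. Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Define a smooth map on $[1,T]\times\inter\Theta$ by
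\[
H(t+s,\theta)=(1-\chi(s))F_t^n(\theta)+\chi(s)F_{t+1}^n(\theta),\qquad t=1,\dots,T-1,\quad s\in[0,1].
\]
Let $C(\xi)=H^{-1}(\xi)$. We refer to its first coordinate as time.

\begin{lemma}\label{lem:curve}
For almost every $\xi$, the set $C(\xi)$ is a finite disjoint union of smooth arcs and loops. The endpoints of the arcs are exactly the points of $C(\xi)$ at times $1$ and $T$, and the number $N_1$ of points at time $1$ is odd.

Let $\Lambda=\int_{C(\xi)}\norm{d\theta}$ be the total length of these curves in the $\theta$ coordinates. If the fields are $\kappa$-hypomonotone, then
\[
\E[\Lambda]\le\Psi\sum_{t<T}\norm{F_{t+1}-F_t}_\infty,\qquad\E[N_1]\le B^d .
\]
\end{lemma}

\begin{proof}
On $C(\xi)$ we have $\norm{b(\theta)}\le n(\norm\xi+\max_t\norm{F_t}_\infty)$. Hence $H$ is proper and $C(\xi)$ is compact. By Sard's theorem, almost every $\xi$ is a regular value of $H$. Since $H$ is constant in time near the integers, such a $\xi$ is also a regular value of each $F_t^n$. The description of $C(\xi)$ now follows from the preimage theorem and the classification of compact one-dimensional manifolds \cite{milnor}.

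Apply this description to the pair of fields $(0,F_1)$. The equation $b(\theta)/n=\xi$ has exactly one solution, and the total number of endpoints is even. So $N_1$ is odd.

Write $J=\nabla_\theta H$, and let $\dot H$ be the time derivative of $H$. At a regular point, the kernel of the $d\times(d+1)$ matrix $[\dot H\ \ J]$ is spanned by
\[
k=\bigl(\det J,\ -(\adj J)\dot H\bigr).
\]
By Cramer's rule, the entries of $k$ are the maximal minors of this matrix, up to sign. By the Cauchy--Binet formula, $\norm k$ is therefore the coarea factor of $H$. Along $C(\xi)$, the ratio of $\norm{d\theta}$ to arc length is $\norm{(\adj J)\dot H}/\norm k$. The coarea formula gives
\[
\E[\Lambda]=\int_1^T\!\!\int_{\inter\Theta}\varphi(H)\,\norm{(\adj J)\dot H}\,d\theta\,ds .
\]
At time $t+s$ we have $\norm{\dot H}\le\chi'(s)\norm{F_{t+1}-F_t}_\infty$, and $H(t+s,\cdot)$ is $\kappa$-hypomonotone. Lemma~\ref{lem:key} and $\int_0^1\chi'=1$ give the bound on $\E[\Lambda]$. Finally, the area formula and Lemma~\ref{lem:key} give $\E[N_1]=\int\varphi(F_1^n)\,|\det\nabla F_1^n|\,d\theta\le B^d$.
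\end{proof}

Since $H$ is proper, its regular values form an open set. On this set the curves vary smoothly with $\xi$ and cross integer times transversally. The selections defined below are therefore measurable.

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:ae}}\label{app:upper}

Fix $n$, and let $\xi$ be as in Lemma~\ref{lem:curve}. For each of the $N_1$ points $p$ at time $1$, follow the arc that starts at $p$. The \emph{lifetime} of $p$ is the largest integer time that this arc reaches. For each integer $t$ up to the lifetime, let $\theta_t(p)$ be the position of the arc when it first reaches time $t$.

These points solve $F_t^n(\theta)=\xi$, and they occur in order along the arc. So the sum of their consecutive distances is at most the length of the arc in the $\theta$ coordinates. Arcs that return to time $1$ use two starting points each. Since $N_1$ is odd, some $p$ has lifetime $T$.

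\paragraph{Shortest path.}
Choose $p$ uniformly among the points with lifetime $T$. The sequence $\theta_t(p)$ has expected length at most $\E[\Lambda]\le\Psi V_T$. By Lemma~\ref{lem:limit}, there is a random sequence $\theta_t\in S(F_t,\xi)$ with the same bound. Its length is at least $\gL_T$, so $\E[\gL_T]\le\Psi V_T$.

\paragraph{Online rule.}
Put the starting points in a uniformly random order. In round $t$, take the first $p$ whose arc reaches time $t$, and output $\theta_t(p)$. An arc stays in the time interval $[1,t]$ until it first reaches time $t$. Hence this choice depends only on $F_1,\dots,F_t$, on $\xi$ and on the order.

The points $p$ used by the rule have strictly increasing lifetimes, so they lie on distinct arcs. The steps in which $p$ does not change therefore have total length at most $\Lambda$. Every other step has length at most $D$. The rule can switch to the $i$-th point in the order only if its lifetime strictly exceeds those of all earlier points. This has probability at most $1/i$. Given $\xi$, the expected number of switches is thus at most $\sum_{i=2}^{N_1}1/i\le\log N_1$. By Jensen's inequality and Lemma~\ref{lem:curve}, the expected total length is at most
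\[
\E[\Lambda]+D\log\E[N_1]\le\Psi V_T+Dd\log B .
\]

Let $\pi_n[F_1,\dots,F_t]$ be the joint law of $\xi$ and the first $t$ outputs. It is a marginal of $\pi_n[F_1,\dots,F_{t+1}]$. By Lemma~\ref{lem:limit}, the limits $\pi[F_1,\dots,F_t]$ are consistent in the same way, are supported on stable models, and satisfy the same bound. The required rule draws $\theta_t^\PS$ from the conditional law of the last coordinate under $\pi[F_1,\dots,F_t]$, given $\xi$ and the earlier choices. \qed

\paragraph{Infinite horizon.}
The sequence $\gL_T$ is nondecreasing, so $\E\sup_T\gL_T\le\Psi\sum_tv_t<\infty$. Since $\varphi>0$, the supremum is finite for Lebesgue-almost every $\xi$. For such a $\xi$, take a shortest path for each $T$. The sets $S(F_t,\xi)$ are compact, so a diagonal subsequence of these paths converges in every coordinate. The limit is an infinite stable sequence with length at most $\sup_T\gL_T$. \qed

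\subsection{Proof of Theorem~\ref{thm:memoryless}}\label{app:memoryless}

Draw a shift uniformly from $[0,D)^d$, independently of $\xi$. For $k\ge0$, the level-$k$ grid consists of the half-open cubes of side $D2^{-k}$, translated by this shift. These grids are nested.

Fix $n$. For any given continuous field $F$, the equation $F^n(\theta)=\xi$ almost surely has a finite, odd number of solutions, by Lemma~\ref{lem:curve}. Choose the lexicographically first level-$0$ cube that contains an odd number of solutions. Then choose its first child with the same property, and continue. Eventually the chosen cubes contain a single solution. Call it $\vartheta_n(F)$.

Now apply Lemma~\ref{lem:curve} to the pair $(F_t,F_{t+1})$, for which $\E[\Lambda]\le\Psi v_t$. Let $A_k$ be the event that the projection of $C(\xi)$ onto $\Theta$ meets a hyperplane of the level-$k$ grid. The range of one coordinate along one curve is an interval no longer than the variation of that coordinate. Summed over all curves and coordinates, these variations are at most $\sqrt d\,\Lambda$. Averaging over the shift gives
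\[
\Pr(A_k)\le\frac{\sqrt d\,\Psi v_t}{D2^{-k}} .
\]

Suppose that $A_k$ fails. Then both endpoints of each arc lie in the same level-$k$ cube. In every cube of level at most $k$, the numbers of solutions for $F_t^n$ and for $F_{t+1}^n$ therefore have the same parity. The two selections choose the same level-$k$ cube, so they are within distance $\sqrt d\,D2^{-k}$.

By considering the first $k$ for which $A_k$ occurs, we get for every integer $K\ge0$
\[
\norm{\vartheta_n(F_{t+1})-\vartheta_n(F_t)}\le\sqrt d\,D2^{-K}+\sum_{k=0}^K2\sqrt d\,D2^{-k}\mathbf 1_{A_k}.
\]
The expectation is at most $\sqrt d\,D2^{-K}+2d(K+1)\Psi v_t$. With $K=\lceil\log_2(1+D/(\Psi v_t))\rceil$, this is at most
\[
d\,\Psi v_t\Bigl(5+2\log_2\Bigl(1+\frac D{\Psi v_t}\Bigr)\Bigr)\le7d\,\Psi v_t\log_2\Bigl(2+\frac D{\Psi v_t}\Bigr).
\]

For each finite list of fields, apply Lemma~\ref{lem:limit} to the joint law of $\xi$ and the values of $\vartheta_n$ on that list. The limiting laws are consistent, are supported on stable models, and satisfy the same bound. Kolmogorov's extension theorem yields the random function $\vartheta$. \qed

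\section{Proofs for the lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Index the coordinates by $0,\dots,d-1$, and let $e_0$ be the first basis vector. We construct a $\gamma$-Lipschitz map $G:\R^d\to\R^d$ with $\norm{G(\theta)}\le\frac12$, and set
\[
\gD(\theta)=\gN\bigl(G(\theta)/(1-\alpha),\,I\bigr).
\]
This map has the required sensitivity. For $P_t=\gN(m_te_0/\alpha,I)$, we have $v_t=|m_{t+1}-m_t|$ and $F_t(\theta)=\theta-G(\theta)-m_te_0$. A model is thus stable exactly when it equals the projection of $G(\theta)+m_te_0+\xi$ onto the unit ball.

Let
\[
E=\Bigl\{\xi:\ |\xi_0|\le\sigma,\ \ \sum_{j\ge1}\xi_j^2\le4\sigma^2d\Bigr\}.
\]
By independence and Markov's inequality, $\Pr(E)\ge0.68\cdot\frac34=0.51$. For $\xi\in E$ and $m\in[0,\sigma]$, we have $\norm{me_0+\xi}\le4\sigma\sqrt d\le\frac12$. The projection is then inactive, and the stable models are exactly the solutions in $\R^d$ of
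\begin{equation}\label{eq:fix}
\theta=G(\theta)+me_0+\xi .
\end{equation}

\paragraph{The map.}
Write $\clip_u$ for truncation to $[-u,u]$. Let $\fold:\R\to[-1,1]$ be the $4$-periodic triangle wave with slopes $\pm1$ that is the identity on $[-1,1]$. Coordinate $0$ responds directly to the drift:
\[
G_0(\theta)=(1-a_0)\clip_{1/4}(\theta_0).
\]
If $\gamma\le1$, set the other coordinates of $G$ to zero. Then $G$ has Lipschitz constant $1-a_0\le\gamma$.

If $\gamma>1$, let
\[
r=\frac1{4\sqrt d},\qquad M=22(1+\lambda),\qquad
a=\frac{2(\gamma-1)}M=\frac\sigma r\cdot\frac\lambda{11(1+\lambda)}\le\frac1{22}.
\]
Put $h_1=\fold(M\theta_0/r)$. For $j=1,\dots,d-1$, define
\begin{align*}
x_j&=\clip_1(\theta_j/r),& q_j&=1-x_j^2,\\
G_j(\theta)&=r\Bigl((1-a)x_j+\frac a4\,q_jh_j\Bigr),&
h_{j+1}&=\fold\Bigl((1-q_j^2)h_j+M\bigl(x_j-\tfrac13x_j^3\bigr)\Bigr).
\end{align*}
The variable $h_j$ carries a signal from one coordinate to the next. A saturated coordinate, with $q_j=0$, passes the signal on at the same speed. A coordinate near zero amplifies it. Since $|G_0|\le\frac14$ and $|G_j|\le r$, we have $\norm{G(\theta)}\le\frac12$.

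\paragraph{The Lipschitz constant.}
Let $\gamma>1$, and move $\theta$ along a line segment. All the quantities above are Lipschitz functions of the parameter of the segment. Dots denote their derivatives, which exist almost everywhere. For any Lipschitz function $f$ of one variable, $|(\fold\circ f)'|=|f'|$ almost everywhere, because $f'=0$ almost everywhere on the preimage of the kinks. Hence
\begin{equation}\label{eq:carry}
|\dot h_{j+1}|=\bigl|(1-q_j^2)\dot h_j+(M+4x_jh_j)\,q_j\dot x_j\bigr| .
\end{equation}
Apply the Cauchy--Schwarz inequality with the unit vector $\bigl((1-q_j^2)^{1/2},q_j\bigr)$ to get
\[
\dot h_{j+1}^2\le(1-q_j^2)\dot h_j^2+(M+4)^2\dot x_j^2 .
\]
Summing over $j$ gives
\[
\sum_{j\ge1}q_j^2\dot h_j^2\le\dot h_1^2+(M+4)^2\sum_{j\ge1}\dot x_j^2\le\frac{(M+4)^2}{r^2}\norm{\dot\theta}^2 .
\]
Also $|\dot q_jh_j|\le2|\dot\theta_j|/r$. So the vector $(q_jh_j)_{j\ge1}$ is an $(M+6)/r$-Lipschitz function of $\theta$. The remaining part of $G$ acts coordinatewise and is $1$-Lipschitz. The Lipschitz constant of $G$ is therefore at most
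\[
1+\frac{a(M+6)}4\le1+\frac{aM}2=\gamma .
\]

\paragraph{Uniqueness.}
Fix $\xi\in E$ and $m\in[0,\sigma]$. We solve \eqref{eq:fix} one coordinate at a time. The function $\theta_0-G_0(\theta)$ is strictly increasing in $\theta_0$, and $|\xi_0+m|/a_0\le\frac14$. Hence $\theta_0=(\xi_0+m)/a_0$. If $\gamma\le1$, the other coordinates are $\theta_j=\xi_j$.

Suppose that $\gamma>1$ and that $\theta_0,\dots,\theta_{j-1}$ have been found. They determine $h_j$. With $\zeta_j=\xi_j/(ar)$, coordinate $j$ of \eqref{eq:fix} reads
\begin{equation}\label{eq:coord}
\frac1a\Bigl(\frac{\theta_j}r-x_j\Bigr)+x_j-\frac14(1-x_j^2)h_j=\zeta_j .
\end{equation}
View the left side as a function of $\theta_j/r$. It is continuous, with slope $1+x_jh_j/2\ge\frac12$ inside $[-1,1]$ and slope $1/a$ outside. It takes the values $\pm1$ at $\pm1$. So \eqref{eq:coord} has a unique solution, which is Lipschitz in $h_j$. Moreover, $|x_j|<1$ if and only if $|\zeta_j|<1$, a condition that does not involve $m$.

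Thus \eqref{eq:fix} has a unique solution $\theta(m)$, and $m\mapsto\theta(m)$ is Lipschitz on $[0,\sigma]$.

\paragraph{The speed of the stable model.}
Dots now denote derivatives in $m$, so $\dot\theta_0=1/a_0$. Let $\Gamma=2(1+\lambda)$. For $\gamma>1$, call a coordinate $j\ge1$ \emph{active} if $|\zeta_j|\le\frac14$, and let $N$ be the number of active coordinates. For $\gamma\le1$, let $N=0$. We claim that
\begin{equation}\label{eq:speed}
\norm{\dot\theta(m)}\ge\Gamma^N/a_0\qquad\text{for almost every }m\in[0,\sigma].
\end{equation}
If $N=0$, coordinate $0$ gives the claim. Assume that $N\ge1$, and note that $\Gamma=M/11$.

If $|\zeta_j|\ge1$, then $q_j=0$, and \eqref{eq:carry} gives $|\dot h_{j+1}|=|\dot h_j|$. If $|\zeta_j|<1$, then differentiating \eqref{eq:coord} gives
\begin{equation}\label{eq:xdot}
\dot x_j=\frac{q_j\dot h_j}{4+2x_jh_j}.
\end{equation}
Substituting this into \eqref{eq:carry}, we get
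\[
|\dot h_{j+1}|=\Bigl(1+q_j^2\,\frac{M-4+2x_jh_j}{4+2x_jh_j}\Bigr)|\dot h_j|
\ge\Bigl(1+q_j^2\,\frac{M-6}6\Bigr)|\dot h_j| .
\]
So no coordinate slows the signal. For an active coordinate, \eqref{eq:coord} gives $|x_j|\le\frac12$, and hence $q_j\ge\frac34$. The factor above is then at least $1+\frac3{32}(M-6)\ge\Gamma$.

Let $j$ be the last active coordinate. Then $|\dot h_j|\ge\Gamma^{N-1}|\dot h_1|=\Gamma^{N-1}M/(ra_0)$. By \eqref{eq:xdot},
\[
|\dot\theta_j|=r|\dot x_j|\ge\frac r8|\dot h_j|\ge\frac M8\cdot\frac{\Gamma^{N-1}}{a_0}\ge\frac{\Gamma^N}{a_0}.
\]
This proves \eqref{eq:speed}.

\paragraph{Averaging over the tilt.}
For $\xi\in E$, the quantity $\gL_T$ is the length of a polygon inscribed in the curve $m\mapsto\theta(m)$, $m\in[0,V]$, with mesh $V/(T-1)$. These lengths converge to the length of the curve. By \eqref{eq:speed},
\begin{equation}\label{eq:limitlength}
\lim_{T\to\infty}\gL_T\ge\frac V{a_0}\,\Gamma^N\qquad\text{on }E .
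\end{equation}

The count $N$ is binomial with $d-1$ trials. For $\gamma>1$, its success probability is
\[
p=\Pr\Bigl(\frac{|\xi_j|}\sigma\le\frac\lambda{44(1+\lambda)}\Bigr)\ge\frac\lambda{60(1+\lambda)},
\]
because the standard normal density exceeds $0.39$ on $[-\frac1{44},\frac1{44}]$. For $\gamma\le1$, the same bound holds with $p=\lambda=0$. Therefore
\[
\E[\Gamma^N]=\bigl(1+p(1+2\lambda)\bigr)^{d-1}\ge\Bigl(1+\frac\lambda{60}\Bigr)^{d-1}.
\]

Harris's inequality states that two coordinatewise nonincreasing functions of independent real random variables are nonnegatively correlated. Both $N$ and $\mathbf 1_E$ are nonincreasing in the independent variables $|\xi_j|$. Hence $\E[\Gamma^N\mathbf 1_E]\ge0.51\,\E[\Gamma^N]$. By \eqref{eq:limitlength} and Fatou's lemma,
\[
\liminf_{T\to\infty}\E[\gL_T\mathbf 1_E]\ge1.02\,\underline\Psi V,
\]
which proves (i).

A binomial variable is at least the integer part of its mean with probability at least $\frac12$. By Harris's inequality again, the event $E\cap\{N\ge\lfloor(d-1)p\rfloor\}$ has probability at least $0.255$. On this event,
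\[
\Gamma^N\ge\tfrac12\,2^{(d-1)\min\{\lambda,1\}/120}.
\]
By \eqref{eq:limitlength}, the probability that $\xi\in E$ and $\gL_T<V\Gamma^N/(2a_0)$ tends to zero as $T\to\infty$. This proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:track}}\label{app:track}

After round $t$, the learner knows $F_1,\dots,F_t$. It can run the online rule of Theorem~\ref{thm:upper} and deploy $\theta_{t+1}=\theta_t^\PS$. Its error is at most $D$ in the first round and at most $\Delta_t^\PS$ in round $t+1$. This gives the upper bound.

For the converse, apply the pigeonhole principle to Theorem~\ref{thm:lower}(i). It gives two values $m$ and $m+\delta$ in $[0,\sigma]$ such that
\[
\E\bigl[\norm{\theta(m+\delta)-\theta(m)}\mathbf 1_E\bigr]\ge\underline\Psi\delta .
\]
Draw the $m_t$ independently and uniformly from these two values, so that every $v_t\le\delta$. The pair $(\xi,\theta_t)$ is independent of $m_t$. For $\xi\in E$, the triangle inequality shows that the conditional expected error in round $t$ is at least $\frac12\norm{\theta(m+\delta)-\theta(m)}$. Averaged over the sequence $(m_t)$, the tracking error is thus at least $\frac12\underline\Psi\delta T$. Some fixed sequence attains this average. \qed

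\section{Proof for optimal paths}\label{app:optimal}

We prove Proposition~\ref{prop:optimal}. Every minimizer of $\PR_t(\theta)-\ip\xi\theta$ is a subgradient at $\xi$ of the convex function $\xi\mapsto\max_{\theta\in\Theta}\{\ip\xi\theta-\PR_t(\theta)\}$. This function is differentiable almost everywhere, so the minimizer is almost surely unique.

Let $u=\PR_{t+1}-\PR_t$. Since $\alpha_t$ is constant, the performative terms cancel, and $\nabla u=F_{t+1}-F_t$. Thus $u$ is $v_t$-Lipschitz.

For $n\ge1$ and $s\in[0,1]$, consider the probability density on $\Theta$ proportional to
\[
\exp\bigl(n[\ip\xi\theta-\PR_t(\theta)-su(\theta)]\bigr).
\]
Let $\bar\theta_n(s,\xi)$ be its mean, and let $X,X'$ be independent draws from it. Differentiating under the integral sign gives
\[
\partial_s\bar\theta_n=-\frac n2\,\E_{X,X'}\bigl[(X-X')(u(X)-u(X'))\bigr],\qquad
\operatorname{div}_\xi\bar\theta_n=\frac n2\,\E_{X,X'}\norm{X-X'}^2 .
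\]
Hence $\norm{\partial_s\bar\theta_n}\le v_t\operatorname{div}_\xi\bar\theta_n$. Since $\bar\theta_n\in\Theta$, Gaussian integration by parts gives
\[
\E[\operatorname{div}_\xi\bar\theta_n]=\sigma^{-2}\,\E\ip\xi{\bar\theta_n}\le w/\sigma .
\]
Integrating over $s$, we obtain $\E\norm{\bar\theta_n(1,\xi)-\bar\theta_n(0,\xi)}\le wv_t/\sigma$. As $n\to\infty$, the densities for $s=0$ and $s=1$ concentrate at the almost surely unique minimizers $\theta_t^\PO$ and $\theta_{t+1}^\PO$. Bounded convergence gives $\E[\Delta_t^\PO]\le wv_t/\sigma$. \qed

\end{document}
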